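# LOWER BOUNDS FOR THE INCREMENTAL GRADIENT METHOD UNDER EVERY RULE THAT SETS ONE STEPSIZE PER PASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a stepsize rule can speed up the incremental gradient method when each pass through the $m\ge2$ component functions uses one nonnegative stepsize. Our examples have identical smooth convex components, so they satisfy the strong growth condition. For any condition number $\kappa$ and horizon $N$, we construct one strongly convex example on which, for every stepsize sequence, the distance to the solution after $t\le N$ passes is at least $\frac12\exp(-Cmt/((1-\zeta)^2\kappa))$ times its initial value. Here $C$ is a large absolute constant, and the momentum parameter $\zeta\in[0,1)$ satisfies $(1-\zeta)^2\kappa\ge C$. Thus the acceleration that long steps give for $m=1$ is lost at $m=2$, even if the stepsizes are chosen in hindsight. Without momentum and for large $m$, we also find the leading constant on identical convex components: no rule improves the worst-case error of a tuned constant stepsize by more than a factor $1+O(\log m/m)$, for any horizon. The dimension of both examples grows with the horizon.

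**Key words.** incremental gradient method, momentum, adaptive stepsize, strong growth condition, lower bound

**AMS subject classifications.** 90C25, 90C30, 90C60

## 1. Introduction.

Suppose that we wish to minimize a sum

$$f=f_1+\cdots+f_m \tag{1}$$

of continuously differentiable functions on $\Re^n$. The incremental gradient method with momentum term, in the form analyzed by Tseng [14], makes passes $t=0,1,\dots$ through the components. Pass $t$ computes

$$d_i^t:=\nabla f_i(x_i^t)+\zeta d_{i-1}^t,\qquad x_{i+1}^t:=x_i^t-\alpha^td_i^t,\qquad i=1,\dots,m, \tag{2}$$

and then sets $x_1^{t+1}:=x_{m+1}^t$ and $d_0^{t+1}:=d_m^t$. Here $d_0^0=0$, $\zeta\in[0,1)$, and one stepsize $\alpha^t\ge0$ serves for the whole pass.

Classical rules force $\alpha^t\to0$. For $\zeta^m<1/2$, Tseng gave a rule that keeps the stepsize until a test fails, and then reduces it and returns to an earlier iterate. He also considered what is now called the strong growth condition,

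$$\max_i\|\nabla f_i(x)\|\le c_1\|\nabla f(x)\|. \tag{3}$$

Under (3) and his smoothness assumption, with a small enough initial stepsize, his rule either converges linearly in a weak sense or keeps the stepsizes bounded away from zero [14, Proposition 4.2]; see also Solodov [13]. His motivating case is that of identical components,

$$f_1=\cdots=f_m=f/m, \tag{4}$$

where (3) holds with the least possible constant, $c_1=1/m$. We ask whether a better rule could go further in this most favorable case, and converge substantially faster than a constant stepsize does.

There are reasons to expect so. Under (4) with $\zeta=0$, the method is steepest descent with each stepsize used $m$ times. Let $f$ be strongly convex with condition number $\kappa$. A tuned constant stepsize multiplies the distance to the solution by at most $\exp(-2mt/\kappa)$ in $t$ passes [11]. If $f$ is quadratic, the Chebyshev stepsizes of Young [16] replace $\kappa$ by $O(\sqrt\kappa)$, for every $m$. If $m=1$, the silver stepsizes of Altschuler and Parrilo [1] replace $\kappa$ by $O(\kappa^{0.787})$, for every such $f$. For merely convex $f$ and $m=1$, they improve the error after $K$ steps from $O(1/K)$ to $O(K^{-1.271})$ [2]; see also Grimmer, Shu, and Wang [5].

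Existing lower bounds leave room for such gains when $m\ge2$. For schedules fixed in advance, work by Ma and Chen [9], Jung, Cho, and Yun [7], Ye and Liu [15], and others has shown that the silver rates are optimal (see Jeong and Hong [6] and its references). These bounds choose the function after the schedule, so they do not apply to an adaptive rule. For arbitrary adaptive rules, the strongest published bounds we know are the general ones of Nemirovsky and Yudin [10], of orders $\sqrt\kappa$ and $K^{-2}$. Bounds specific to the incremental method, such as that of Safran and Shamir [12], use a constant stepsize and component gradients that do not vanish at the solution, which (3) excludes.

We show that no such gain is possible once $m\ge2$. If $(1-\zeta)^2\kappa$ is at least an absolute constant $C$, then for each horizon $N$ there is one problem of the form (4), with minimizer $x^*$, on which

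$$\|x_1^t-x^*\|\ \ge\ \frac12\exp\Big(-\frac{Cmt}{(1-\zeta)^2\kappa}\Big)\|x_1^0-x^*\|,\qquad t\le N, \tag{5}$$

for *every* sequence of nonnegative stepsizes (see Proposition 3.4). For fixed $\zeta$, the exponent has the same order as that of a constant stepsize without momentum. For $\zeta=0$ and large $m$ we prove more (see Proposition 4.2). On convex problems (4) with $\lambda$-Lipschitz $\nabla f$, the best worst-case error after $N$ passes is

$$\Big(1+O\Big(\frac{\log m}{m}\Big)\Big)\frac{\lambda\|x_1^0-x^*\|^2}{8mN}, \tag{6}$$

uniformly in $N$, whether the stepsizes must be constant or may be chosen with full knowledge of $f$. No restriction is placed on how the stepsize changes from one pass to the next. The bounds therefore cover line searches, randomized rules, and rules that discard passes and restore an earlier pair $(x,d)$, as in [14]. Discarded passes are not counted.

Our basic building block, a chain of one-sided Huber functions that long steps activate one at a time, is due to Jung, Cho, and Yun [7, section 2]. The selection of long steps as checkpoints appears also in [9]. For a schedule fixed in advance and $\zeta=0$, a convex lower bound of order $1/(mN)$ can be derived from [7, Lemma 2.3] and our counting argument. We add three things. First, we round the parameters of a chain so coarsely that all chains can be placed side by side in one function, with weights as in Kraft's inequality [3]. The second use of each long stepsize pays for these weights. Second, we control momentum and strong convexity through a positivity lemma. Third, for (6), we build a chain that penalizes stepsizes only slightly above the stability limit.

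Throughout, $\|\cdot\|$ is the Euclidean norm. A function is *$\lambda$-smooth* if its gradient is $\lambda$-Lipschitz. It has *condition number* $\kappa$ if it is also $(\lambda/\kappa)$-strongly convex. For $s>0$, the one-sided Huber function $\phi_s$ is defined by

$$\phi_s(0)=0,\qquad \phi_s'(u)=\min\{\max\{u,0\},s\}.$$

It is nonnegative, convex, and 1-smooth.

## 2. Example description.

This section builds the function that gives (5). Under (4), if $f$ is a positive multiple of a function $F$, then (2) can be written as

$$w^k=\zeta w^{k-1}-\nabla F(y^k),\qquad y^{k+1}=y^k+h_kw^k,\qquad w^{-1}=0, \tag{7}$$

where $y^{mt}=x_1^t$ and $h_{mt}=\cdots=h_{mt+m-1}$ is a fixed positive multiple of $\alpha^t$. We call each $k$ a *step*. Since the multiple is arbitrary, we may normalize the smoothness constant as we like.

We take $F$ to be a sum of functions of disjoint blocks of variables. Whatever rule produces the $h_k$, each block then obeys (7) with these stepsizes. So it suffices to find, for each stepsize sequence, one block that stays far from its minimizer.

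Fix $\mu\in(0,1]$, $m\ge2$, and $N\ge1$. A *level* is a power of two $H$ with

$$H_0:=2^{224}\le H\le 1/(4\mu).$$

A *letter* is a triple $(a,b,p)$ of integers between $0$ and $2^{mN+3}mN$. Its *weight* is

$$\omega(a,b,p):=\frac{2^{-a}\,2^{-b/4}}{4(1+p)}.$$

For each level $H$ and each word of letters $(a_j,b_j,p_j)$, $j=1,\dots,J$, with $1\le J\le mN$, we form one block. Let $\omega_j$ be the weight of the $j$th letter. Put $D_1:=H^{-1/4}\omega_1\cdots\omega_J$ and $\theta_1:=0$, and for $j=1,\dots,J$ put

$$\eta_j:=2^{b_j-a_j-1}H,\qquad s_j:=\frac{2^{-a_j}D_j}{1+2p_j\eta_j},\qquad \theta_{j+1}:=s_jp_j\eta_j,\qquad D_{j+1}:=s_j\eta_j. \tag{8}$$

The block has variables $(y_0,\dots,y_J)$, initial point $(D_1,0,\dots,0)$, and function

$$\frac\mu2\sum_{j=0}^Jy_j^2+\sum_{j=1}^J\phi_{s_j}(y_{j-1}-y_j-\theta_j). \tag{9}$$

We call the $j$th Huber term *link* $j$. A link is *off* when its derivative is zero and *saturated* when its derivative is maximal. We add one more block, for the empty word, with a single variable $y_0$, initial value 1, and function $\mu y_0^2/2$.

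Let $F$ be the sum over all blocks. It is $\mu$-strongly convex and is minimized at $0$. It is $(4+\mu)$-smooth, because the difference map $y\mapsto(y_{j-1}-y_j)_j$ has squared norm at most 4. The squared weights of the letters sum to at most

$$\frac1{16}\cdot\frac43\cdot\frac1{1-2^{-1/2}}\cdot\sum_{p\ge0}\frac1{(1+p)^2}<\frac12.$$

Hence

$$1\le\|y^0\|^2\le1+\sum_HH^{-1/2}\sum_{J\ge1}2^{-J}\le2. \tag{10}$$

Informally, link $j$ pushes $y_j$ slowly upward until a long step carries it past the threshold $\theta_{j+1}$. This saturates link $j+1$. The same long stepsize is then used again at once, and multiplies the overshoot by a factor of order $H$. The letter $(a,b,p)$ records, approximately, the contraction, the momentum, and the distance accumulated while waiting for the long step.

## 3. Convergence rate analysis.

Here we prove (5) for the function of section 2. Write $\nu:=1-\zeta$. Each coordinate in (7) satisfies a scalar recursion

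$$w_k=\zeta w_{k-1}+e_k-\mu z_k,\qquad z_{k+1}=z_k+h_kw_k, \tag{11}$$

where the *force* $e_k$ comes from the links. We call $w_{k-1}$ the *incoming velocity* at step $k$. Our first lemma says that (11) preserves positivity as long as the steps are not too long.

LEMMA 3.1. *Let $\sigma\le\tau$, suppose that $0\le h_k\le\nu^2/(4\mu)$ for $\sigma\le k<\tau$, and put $S:=\sum_{\sigma\le k<\tau}h_k$.*

(a) *If $z_\sigma\ge0$, $w_{\sigma-1}\ge0$, and $e_k\ge0$ for $\sigma\le k<\tau$, then $z_{k+1}\ge z_k/2\ge0$ for these $k$, and $z_\tau\ge z_\sigma\exp(-4\mu S/\nu)$.*

(b) *Let $v_k$ solve* (11) *with $v_\sigma=0$, $w_{\sigma-1}=0$, and $e_k\equiv1$. Put $\pi_k:=1-\mu v_k$ and $Q:=1+\zeta+\cdots+\zeta^{\tau-\sigma}$. Then $\pi_k$ solves* (11) *with zero force and zero incoming velocity at $\sigma$. Moreover, for any $h_\tau\ge0$,*

$$0=v_\sigma\le\cdots\le v_\tau\le QS,\qquad w_\tau\ge\pi_\tau Q,\qquad v_{\tau+1}\ge v_\tau+h_\tau\pi_\tau Q,$$

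$$1\ge\pi_\tau\ge\max\{2^{\sigma-\tau},\ \exp(-4\mu S/\nu)\}.$$

*Proof.* (a) We show by induction that $z_k\ge0$ and $w_k\ge-(2\mu/\nu)z_k$ for $\sigma\le k<\tau$. This holds for $k=\sigma$ by (11). If it holds for $k$, then

$$z_{k+1}\ge(1-2\mu h_k/\nu)z_k\ge(1-\nu/2)z_k\ge z_k/2. \tag{12}$$

If $k+1<\tau$, then (11), (12), and $\zeta\le(1-\nu/2)^2$ give

$$w_{k+1}\ge-\frac\mu\nu\Big(\frac{2\zeta}{1-\nu/2}+\nu\Big)z_{k+1}\ge-\frac{2\mu}\nu z_{k+1}.$$

This completes the induction. The bound on $z_\tau$ follows from (12), since $1-u\ge\exp(-2u)$ on $[0,1/2]$.

(b) Multiplying the recursion for $v_k$ by $-\mu$ shows that $\pi_k$ solves (11) with zero force and velocity $-\mu w_k$. Part (a) gives $\pi_k>0$ for $\sigma\le k\le\tau$, and both lower bounds on $\pi_\tau$. Thus $w_k=\sum_{i=\sigma}^k\zeta^{k-i}\pi_i>0$, so $v_k$ is nondecreasing and $\pi_k$ is nonincreasing. It follows that $w_k\le Q$ and $w_\tau\ge\pi_\tau Q$, which give the remaining claims. □

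Now fix $t\le N$, put $K:=mt$, and fix stepsizes $h_0,\dots,h_{K-1}\ge0$ that are constant on passes. For a level $H\le\nu^2/(4\mu)$, call step $k$ *long* if $h_k\ge H$. Let $J=J(H)$ be the number of long steps, and put

$$U(H):=K+\sum_{k:\,h_k<H}h_k. \tag{13}$$

Denote the long steps by $k_1<\cdots<k_J$, and let $k_0:=-1$. *Gap* $j$ consists of the steps strictly between $k_{j-1}$ and $k_j$. The assumption $m\ge2$ enters only through the following fact:

$$\text{every maximal run of consecutive long steps has length at least two.} \tag{14}$$

For $j=1,\dots,J$, apply Lemma 3.1(b) with $\sigma=k_{j-1}+1$ and $\tau=k_j$, and set

$$a_j:=\lceil\log_2(1/\pi_\tau)\rceil,\qquad b_j:=\lfloor\log_2Q\rfloor,\qquad p_j:=\lceil v_\tau/\eta_j\rceil, \tag{15}$$

with $\eta_j$ as in (8). By that lemma, $a_j\le K$, $2^{b_j}\le K$, and

$$p_j\le1+QS/\eta_j\le1+2^{a_j+2}S/H. \tag{16}$$

As $S\le KH$, these triples are letters. An empty gap gives the letter $(0,0,0)$. The next lemma follows the iterates in the block that belongs to this word.

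LEMMA 3.2. *Suppose that $J\ge1$. In the block given by $H$ and* (15), *the following hold at step $k=k_{j-1}+1$, for $j=1,\dots,J+1$:*

(i) *$y_{j-1}^k\ge\theta_j+D_j$, and the incoming velocity of $y_{j-1}$ is nonnegative;*

(ii) *the variables $y_j,\dots,y_J$ and their incoming velocities are zero.*

*Proof.* The case $j=1$ is the initial condition. Assume (i) and (ii) for some $j\le J$, and let $\sigma,\tau,v_k,\pi_k,Q$ refer to gap $j$. We claim that at each step $k=\sigma,\dots,\tau$, link $j$ is saturated and all later links are off.

Suppose that the claim holds at steps $\sigma,\dots,k-1$. Then $y_j^k=s_jv_k$, and $y_l^k=0$ for $l>j$. By (8) and (15), $s_jv_k\le s_jp_j\eta_j=\theta_{j+1}$, so all links after the $j$th are off at step $k$. It remains to show that the argument of link $j$ is at least $s_j$.

If gap $j$ is empty, then $k=\sigma$ and $s_j=D_j$, so this follows from (i).

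If gap $j$ is nonempty, then $\theta_j=0$. Indeed, either $j=1$, or $k_{j-1}$ ends a run of long steps, in which case gap $j-1$ is empty by (14) and $p_{j-1}=0$. The force on $y_{j-1}$ is always at least $-s_j$, because link $j-1$, if present, can only push this variable upward. Therefore $y_{j-1}^k-D_j\pi_k+s_jv_k$ solves (11) with nonnegative force. By (i), its value and incoming velocity at step $\sigma$ are nonnegative, so it stays nonnegative by Lemma 3.1(a). Hence

$$y_{j-1}^k-y_j^k\ge D_j\pi_k-2s_jv_k\ge2^{-a_j}D_j-2s_jp_j\eta_j=s_j.$$

This proves the claim.

Since $h_\tau\pi_\tau Q\ge H2^{-a_j}2^{b_j}=2\eta_j$, we obtain

$$y_j^{\tau+1}=s_jv_{\tau+1}\ge s_j(v_\tau+2\eta_j)\ge s_j(p_j+1)\eta_j=\theta_{j+1}+D_{j+1}.$$

The incoming velocity of $y_j$ at step $\tau+1$ is $s_jw_\tau>0$, and no later variable has received any force. Thus (i) and (ii) hold for $j+1$. □

We next weigh the growth of $D_j$ against the small initial value $D_1$.

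LEMMA 3.3. *Let $H\le\nu^2/(4\mu)$ be a level, and write $J=J(H)$ and $U=U(H)$. If $J=0$, then $\|y^K\|\ge\exp(-16\mu U/\nu)$. If $J\ge1$, then*

$$\|y^K\|\ge\exp(-16\mu U/\nu)\Big(\frac2{1+Y}\Big)^{3J},\qquad Y:=\frac U{JH^{17/16}}. \tag{17}$$

*Proof.* If $J=0$, apply Lemma 3.1(a) to the block of the empty word. Otherwise $J\ge2$ by (14), and we use the block of Lemma 3.2. Put $G_j:=\omega_jD_{j+1}/D_j$, so that

$$D_{J+1}=H^{-1/4}G_1\cdots G_J.$$

Let $S_j$ be the sum of $1+h_k$ over gap $j$, and let $X_j:=1+S_j/H$.

If gap $j$ is empty, then $G_j=H/8$ and $X_j=1$. For any gap, (16) gives

$$1+p_j\le2^{a_j+2}X_j,\qquad 1/\eta_j+2p_j\le2^{a_j+3}X_j.$$

Also $2^{b_j}\le Q\le1+S_j\le HX_j$ and $2^{-a_j}\ge\frac12\exp(-4\mu S_j/\nu)$. Therefore

$$G_j=\frac{4^{-a_j}\,2^{-b_j/4}}{4(1+p_j)(1/\eta_j+2p_j)}\ge\frac{16^{-a_j}}{2^7H^{1/4}X_j^{9/4}}\ge\frac{\exp(-16\mu S_j/\nu)}{2^{11}H^{1/4}X_j^3}.$$

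By (14), at least $J/2$ gaps are empty. The total power of $H$ in the resulting bound on $D_{J+1}$ is thus at least $J/2-J/8-1/4\ge J/4$. Since $\sum_jS_j\le U$, the arithmetic-geometric mean inequality gives

$$\Big(\prod_jX_j\Big)^{1/J}\le1+\frac U{JH}\le H^{1/16}(1+Y).$$

Consequently,

$$D_{J+1}\ge\exp\Big(-\frac{16\mu}\nu\sum_jS_j\Big)\Big(\frac{H^{1/16}}{2^{11}(1+Y)^3}\Big)^J,$$

where $H^{1/16}\ge2^{14}$.

The force on $y_J$ is always nonnegative. Let $S'$ be the sum of the stepsizes after step $k_J$. Lemmas 3.2 and 3.1(a) give $y_J^K\ge D_{J+1}\exp(-4\mu S'/\nu)$. As $S'+\sum_jS_j\le U$, this proves (17). □

We can now prove our first main result. The idea is that long steps are either frequent at some level, in which case (17) applies with $Y\le1$, or so rare at every level that they add little to the sum of the stepsizes.

PROPOSITION 3.4. *Let $C:=2^{234}$. For any $m\ge2$, $N\ge1$, $\lambda>0$, and $\kappa\ge C$, there exist a dimension $n$, a $\lambda$-smooth function $f$ on $\Re^n$ with condition number $\kappa$ and minimizer $x^*$, and a point $x_1^0\ne x^*$ with the following property. For every $\zeta\in[0,1)$ with $(1-\zeta)^2\kappa\ge C$ and all $\alpha^0,\dots,\alpha^{N-1}\ge0$, the method* (2) *applied to* (4) *satisfies* (5).

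*Proof.* Put $\mu:=4/(\kappa-1)\le5/\kappa$ and $f:=\lambda F/(4+\mu)$, with $F$ and the initial point from section 2. Since $\nu^2/(4\mu)\ge C/20\ge H_0$, there are levels $H\le\nu^2/(4\mu)$, and we consider only these. Fix $t\le N$ and $K=mt$.

Call $H$ *crowded* if $J(H)H^{17/16}\ge U(H)$. If $H$ is not crowded, then

$$U(2H)\le U(H)+2HJ(H)\le(1+2H^{-1/16})U(H).$$

Let $H$ be the smallest crowded level or, if none is crowded, the largest level. The sum of $2(2^iH_0)^{-1/16}$ over $i\ge0$ is less than $\ln2$, so

$$U(H)\le2U(H_0)\le4H_0K. \tag{18}$$

If $J(H)=0$ or $H$ is crowded, Lemma 3.3 gives $\|y^K\|\ge\exp(-16\mu U(H)/\nu)$. Otherwise $H$ is the largest level, so $H>\nu^2/(8\mu)$, and the last factor in (17) is at least

$$\exp(-3JY)\ge\exp(-3U(H)/H)\ge\exp(-24\mu U(H)/\nu^2).$$

In all cases, (18) yields

$$\|y^K\|\ge\exp\Big(-\frac{40\mu U(H)}{\nu^2}\Big)\ge\exp\Big(-\frac{800H_0K}{\nu^2\kappa}\Big).$$

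Since $800H_0\le C$, this and (10) give (5). □

COROLLARY 3.5. *For any $m\ge2$, $N\ge1$, $\lambda>0$, and $\zeta\in[0,1)$, there exist a convex $\lambda$-smooth $f$ on some $\Re^n$, with minimizer $x^*$, and a point $x_1^0\ne x^*$ such that, for all nonnegative stepsizes,* (2) *applied to* (4) *satisfies*

$$f(x_1^t)-f(x^*)\ge\frac{(1-\zeta)^2\lambda\|x_1^0-x^*\|^2}{60\,CmN},\qquad t\le N.$$

*Proof.* Take $\kappa=CmN/(1-\zeta)^2$ in Proposition 3.4, and use $f(x)-f(x^*)\ge\lambda\|x-x^*\|^2/(2\kappa)$. □

## 4. Extension to a sharp constant.

In applications $m$ is the number of training examples and is large. For this case, with $\zeta=0$, we now replace the constant in Corollary 3.5 by the asymptotically exact one. We normalize $\lambda=1$, so that (7) reads $y^{k+1}=y^k-h_k\nabla F(y^k)$.

The block (9) penalizes only very long steps. We need one that reacts to any stepsize slightly above 2. A quadratic coordinate is unstable at such stepsizes, but earlier passes could annihilate it and later passes could damp it. We therefore use one link to excite it at the beginning of a long pass, and another to transfer its growth to a coordinate with no quadratic term at the end of that pass.

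Throughout this section, put

$$\ell:=1-\frac1m,\qquad H_1:=2+\frac{70\ln m}m,\qquad E(h):=\big\lfloor(\ell h-1)^{(m-2)/6}\big\rfloor.$$

We take $m\ge2^{14}$ so large that, for all $h\ge H_1$,

$$1-(\ell h-1)^{-2}\ge2/m,\qquad E(h)\ge4m^{10}h^4. \tag{19}$$

This is possible because $\ell H_1-1=1+(70-o(1))(\ln m)/m$. That gives the first inequality, and also $E(H_1)=m^{70/6-o(1)}$, which gives the second for $h\le4$. For $h\ge4$, the second follows from $\ell h-1\ge\sqrt h$.

Let $\psi_s:=\phi_{4ms}/(4m)$. This function is $1/(4m)$-smooth, and it is saturated, with derivative $s$, when its argument is at least $4ms$. A *letter* is now a triple of integers $(p,E,r)$ with $p,r\ge0$ and $E\ge1$. Its weight is

$$\omega:=\frac1{mE(1+p)(1+r)}.$$

Given a letter and a number $D>0$, set

$$s:=\frac D{2p+4m},\qquad s':=\frac sE,\qquad \epsilon:=\frac{(-1)^{m-1}}{E^3},\qquad \Delta:=\frac{s'E^3}m,\qquad D^+:=\frac\Delta{4m}.$$

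The corresponding *stage* is the following function of four variables $u,v,z,u^+$:

$$\psi_s(u-v)+\psi_{s'}(v-\epsilon z-ps)+\frac\ell2z^2+\psi_{D^+}(z-u^+-r\Delta). \tag{20}$$

A word of $J\ge0$ letters defines a block of $J$ stages, in which $u^+$ and $D^+$ of one stage serve as $u$ and $D$ of the next. The first $D$ is the product of the weights of the letters. The first variable starts at this value, and all other variables start at zero. For the empty word, the block is one variable that starts at 1. To the last variable $u$ of each block we attach the *terminal term* $\frac12\phi_{2\bar s}(u)$, where

$$\bar U:=\exp(2/m)H_1mN,\qquad \bar s:=\frac1{2\bar U+2}.$$

Each block function is convex, nonnegative, and zero at the origin. It is also 1-smooth. Indeed, the coefficient matrix of its links has at most two nonzero entries in each row and column, all of modulus at most 1, so the links contribute at most $4/(4m)$ to the smoothness constant. The remaining terms act on distinct variables and contribute at most $\ell$.

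The following lemma takes the place of Lemma 3.2.

LEMMA 4.1. *Suppose that a pass with stepsize $h\ge H_1$ begins at step $\tau$. Let $\sigma\le\tau$ and $S:=\sum_{\sigma\le k<\tau}h_k$. Then there is a letter, depending only on $m$, $S$, and $h$, with $p=\lceil S\rceil$, $E=E(h)$, and $1+r\le258m$, such that*

$$\frac{\omega D^+}D\ge\Big(\frac{2m^2h^2}{1+S}\Big)^2. \tag{21}$$

*Moreover, suppose that a stage has this letter and that, at step $\sigma$, we have $u\ge D$ and all later variables of the block are zero. Then, at step $\tau+m$, we have $u^+\ge D^+$ and all variables after $u^+$ are zero.*

*Proof.* Put $\rho:=\ell h-1>1$, so that $E^6\le\rho^{m-2}\le64E^6$. Define

$$z_i:=\frac{\epsilon s'}\ell\big(1-(-\rho)^i\big)=\frac{s'}{\ell E^3}\big((-1)^{m-1}+(-1)^{m-i}\rho^i\big),\qquad 0\le i\le m-2.$$

Then $|z_i|\le256s'E^3$, and the largest of $z_0,\dots,z_{m-3}$ is $z_{m-4}\ge0$. By (19),

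$$z_{m-2}-z_{m-4}\ge s'E^3(1-\rho^{-2})\ge2\Delta.$$

Choose $r:=\lceil z_{m-4}/\Delta\rceil$, which does not depend on $D$. Then $1+r\le258m$ and

$$\max_{i\le m-3}z_i\le r\Delta,\qquad z_{m-2}\ge(r+1)\Delta. \tag{22}$$

Since $1+p\le2(1+S)$ and $2p+4m\le6m(1+S)$,

$$\frac{\omega D^+}D=\frac E{4m^3(1+p)(1+r)(2p+4m)}\ge\frac E{12384\,m^5(1+S)^2}\ge\frac E{m^6(1+S)^2}.$$

With (19), this proves (21). We now follow the iterates in three phases.

*Steps $\sigma,\dots,\tau$.* The force on $u$ is always at least $-s$. By induction on the step, we have $u\ge D-sS$, $v\le sS\le ps$, and $z=0$. Hence $u-v\ge D-2ps=4ms$, so the first link is saturated and all later links are off. After step $\tau$, we have $v=s(S+h)\ge ps+s$, and still $z=0$.

*Steps $\tau+1,\dots,\tau+m-2$.* We show by induction that at step $\tau+1+i$ we have $z=z_i$, the second link is saturated, and all later links are off. The force on $v$ is always at least $-s'$. So, when $z=z_i$,

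$$v-\epsilon z-ps\ge s-mhs'-256s'=(E-mh-256)s'\ge4ms',$$

by (19). The third link is off by (22), so $u^+$ and all later variables stay at zero. The next value of $z$ is $-\rho z_i+h\epsilon s'=z_{i+1}$, as required.

*Step $\tau+m-1$.* Now $z=z_{m-2}$ and $u^+=0$. By (22), the argument of the third link is at least $\Delta=4mD^+$, so this link is saturated. All later terms have zero derivative. The step therefore sets $u^+=hD^+\ge D^+$ and moves no later variable. □

To obtain our second main result, we again sum over words and select a level. A few extra quadratic coordinates rule out enormous stepsizes, so that finitely many letters suffice.

PROPOSITION 4.2. *There is an absolute constant $m_0$ such that the following hold for all $m\ge m_0$, $N\ge1$, and $\lambda>0$, when* (2) *with $\zeta=0$ is applied to* (4).

(a) *There exist a convex $\lambda$-smooth $f$ on some $\Re^n$, a minimizer $x^*$, and a point $x_1^0\ne x^*$ such that, for all $\alpha^0,\dots,\alpha^{N-1}\ge0$ and all $t\le N$,*

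$$f(x_1^t)-f(x^*)\ge\Big(1-\frac{40\ln m}m\Big)\frac{\lambda\|x_1^0-x^*\|^2}{8mN}.$$

(b) *For every convex $\lambda$-smooth $f$ with a minimizer $x^*$, the constant stepsize $\alpha^t=\frac m\lambda\big(2-\frac{\ln(mN)}{mN}\big)$ gives*

$$f(x_1^N)-f(x^*)\le\Big(1+\frac{\ln(mN)}{mN}\Big)\frac{\lambda\|x_1^0-x^*\|^2}{8mN}.$$

*Proof.* (a) We may take $\lambda=1$. First form $N+1$ one-variable blocks $c_iy^2/2$, where $c_i:=i/(N+1)$ for $i=1,\dots,N+1$. Each starts at $\delta:=(m(N+1))^{-1/2}$. After $t\le N$ passes, the $i$th variable equals $\delta P(c_i)^m$, where

$$P(c):=\prod_{j<t}(1-h_{mj}c).$$

If the sum of these blocks is then at most 1, the values $P(c_i)$ are bounded in terms of $m$ and $N$. As $P$ has degree at most $N$, Lagrange interpolation bounds $-P'(0)=\sum_{j<t}h_{mj}$ by a number $\bar h=\bar h(m,N)$. We may take $\bar h\ge H_1$.

Let $f=F$ be the sum of these quadratic blocks and of the blocks of all words of length at most $N$ whose letters satisfy $p\le\bar U+1$, $E\le E(\bar h)$, and $r\le258m$. Take $x^*=0$. The squared weights of the letters sum to at most $5/m^2\le1/(2m)$, so the nonempty words contribute at most $1/m$ to $\|y^0\|^2$. Hence

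$$1\le\|y^0\|^2\le1+2/m. \tag{23}$$

Fix the stepsizes and $t\le N$. If $F(y^{mt})>1$, there is nothing to prove. So assume that $h_k\le\bar h$ for all $k<mt$.

For $H\in\{H_1,2H_1,4H_1,\dots\}$, let $J(H)$ be the number of the first $t$ passes whose steps satisfy $h_k\ge H$. Put

$$U(H):=H_1mN+\sum_{k<mt:\ H_1\le h_k<H}h_k,$$

which bounds the sum of all $h_k<H$ with $k<mt$. Call $H$ *crowded* if $J(H)m^2H^2\ge U(H)$. If $H$ is not crowded, then

$$U(2H)\le U(H)+2HmJ(H)\le\Big(1+\frac2{mH}\Big)U(H).$$

Let $H$ be the first value that is crowded or has $J(H)=0$. Then

$$U(H)\le\exp\big(4/(mH_1)\big)H_1mN\le\bar U.$$

Suppose that $J:=J(H)\ge1$. Apply Lemma 4.1 in turn to the $J$ passes counted by $J(H)$. Take $\sigma=0$ for the first, and for each other one let $\sigma$ be the first step after the preceding such pass. The corresponding sums $S_1,\dots,S_J$ total at most $U(H)\le\bar U$, so the resulting word is among those used in $F$. Just after the last of these passes, the last variable $u$ of its block satisfies

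$$u\ge\prod_{j=1}^J\Big(\frac{2m^2H^2}{1+S_j}\Big)^2\ge\Big(\frac{2m^2H^2}{1+U(H)/J}\Big)^{2J}\ge1.$$

Here we used (21), the arithmetic-geometric mean inequality, and the fact that $H$ is crowded. If $J(H)=0$, we use instead the block of the empty word, for which $u=1$ at step 0.

In either case, the remaining stepsizes sum to at most $\bar U$, and the force on $u$ is at least $-\bar s$. At step $mt$, therefore,

$$u\ge1-\bar s\bar U=\tfrac12+\bar s\ge2\bar s.$$

The terminal term then equals $\bar su-\bar s^2\ge\bar s/2$. All other terms are nonnegative, so (23) gives

$$\frac{F(y^{mt})}{\|y^0\|^2}\ge\frac1{(1+2/m)(4\bar U+4)}=\frac1{8mN\big(1+35(\ln m)/m+O(1/m)\big)},$$

uniformly in $N$. This proves (a) for large $m$.

(b) This part follows from a theorem of Kim [8, Theorem 1.3], conjectured by Drori and Teboulle [4]. It states that, for convex $\lambda$-smooth $f$ with minimizer $x^*$ and for $0<h<2$, the error after $K$ steepest descent steps of size $h/\lambda$ from $x_1^0$ is at most

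$$\max\Big\{\frac1{1+2Kh},\ (1-h)^{2K}\Big\}\frac{\lambda\|x_1^0-x^*\|^2}2.$$

Take $K=mN\ge4$ and $h=2-(\ln K)/K$. The first term in the maximum is at most $(1+(\ln K)/K)/(4K)$, and the second is at most $K^{-2}\le1/(4K)$. □

## 5. Scope and open issues.

Our examples satisfy both of the assumptions used in [14] for unconstrained problems. The growth condition holds by (4). The gradients are globally Lipschitz, and they are bounded on every fixed-radius neighborhood of a level set because $\|\nabla f\|^2\le2\lambda(f-\min f)$. The lower bounds therefore limit any improvement of the results of [14] that changes only the choice of $\alpha^t$.

Two features of the examples are necessary. Proposition 3.4 is false for $m=1$ and large $\kappa$, by [1]. Nor can the function in (4) be quadratic. For a quadratic, $O(\sqrt\kappa)$ Chebyshev stepsizes give a residual polynomial of modulus at most $1/2$ on the spectrum, and using each for one pass raises this polynomial to the power $m$.

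The constant $C$ is very large and we have not tried to reduce it, so Proposition 3.4 is a statement about orders of growth. We do not know the best constant for small $m$, or whether the factor $(1-\zeta)^2$ is sharp. The bounds concern the iterates $x_1^t$, and do not cover averaged iterates, negative stepsizes, or a momentum parameter that varies between passes. Finally, the dimension of our examples is at least exponential in the horizon. For a schedule fixed in advance one block suffices in Proposition 3.4, and its dimension is at most $mN+1$. Whether polynomial dimension suffices against all stepsize sequences at once remains open.
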